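# Truncated Exponential Radon Transform: a Disc Criterion and the Exact Region of Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact limit of uniqueness for the exponential Radon transform with constant attenuation $\mu\neq0$. The function is supported in a convex body $K$, and only the lines through a field of view $D$ are measured, over 180° or 360°. The data determine every integrable function if and only if no disc fits strictly between $D$ and $K$. If such a disc exists, the function is still determined outside the union of all discs between $D$ and $K$, and we construct a smooth function with zero data whose support is exactly this union. Without attenuation the known criterion involves ellipses instead of discs. There are therefore scans which determine the function nowhere for $\mu=0$ and everywhere for each $\mu\ne0$.

## I. Background and introduction

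The exponential Radon transform (ERT) describes single photon emission computed tomography (SPECT) when the attenuation is constant in a convex body containing the activity [1]. With $\vec\theta=(\cos\theta,\sin\theta)$ and $\vec\theta^\perp=(-\sin\theta,\cos\theta)$, it is

$$p(\theta,s,\mu)=\int_{-\infty}^{\infty}f(s\vec\theta+t\vec\theta^\perp)e^{\mu t}dt. \tag{1.1}$$

Complete projections over 180° determine $f$ [2, 3]. A small detector records only the lines through a field of view (FOV). Noo, Defrise, Pack and Clackdoyle showed that some of this truncation can be tolerated [4]. For an FOV inside the body, uniqueness in the FOV holds if $f$ is known on a subregion [5] or is piecewise polynomial there [6].

You [7] proved that a nonzero function of compact support and its cosh-weighted Hilbert transform cannot vanish on a common interval. He drew two conclusions which reach beyond the FOV. An elliptical object is determined by 360° data from a concentric circular FOV whose radius exceeds the minor semi-axis [7, Corollary 2]. A known subregion at the center of a smaller FOV determines $f$ along entire strips [7, Corollary 3]. In [4-7], either the FOV extends outside the support or something is assumed about $f$ in the FOV. We ask how much uniqueness remains when neither condition holds.

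The closest earlier result concerns $\mu=0$. For open convex sets $D_0$ and $\Omega$, Hägg [8] proved that a nonzero function compactly supported in $\Omega$ can have zero integrals on all lines meeting $D_0$ if and only if a closed ellipse lies between $\overline{D_0}$ and $\Omega$. His proof of necessity builds an operator model from the evenness and the moment conditions of the Radon transform. Sufficiency follows from the classical radial examples [9, Section VI.4] by affine invariance. The ERT has different range conditions and is not affine invariant.

In this paper we show that for every complex $\mu\ne0$ the ellipses must be replaced by discs. We also identify the whole region of non-uniqueness and construct an example which fills it. The FOV may be disconnected, the support may reach the boundary of the body, and 180° of data suffice. For an elongated ellipse, an arbitrarily small central FOV determines the two ends of the object, although it determines no part of the FOV itself. Two arbitrarily small interior FOVs can determine the whole object.

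Section II shows that, for $\mu\neq0$, the data on each side of the FOV satisfy moment conditions of their own. Section III turns these conditions into the disc criterion and gives the example. Section IV returns to the scans of [7].

## II. Splitting of the truncated ERT

Let $K\subset R^2$ be a compact convex set with interior points, and let $D$ be a nonempty bounded open set. Unless stated otherwise, $\mu$ is a nonzero complex number and is omitted from the notation.

Let $f$ be integrable with compact support. By Fubini's theorem, $\|p(\theta,\cdot)\|_{L^1}\le C\|f\|_{L^1}$ for every $\theta$. Approximation by continuous functions shows that $\theta\mapsto p(\theta,\cdot)$ is continuous in $L^1$. Vanishing of integrable functions is understood almost everywhere.

**Problem**. *Call $f\in L^1(R^2)$ a null function if it vanishes outside $K$ and $p(\theta,s)=0$ whenever $\theta\in[0,\pi]$ and the line $\vec r\cdot\vec\theta=s$ meets $D$. Find the region where all null functions vanish.*

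By linearity, this is the region where the truncated data determine the object.

We identify $\vec r=(x,y)$ with $z=x+iy$ and write $\lambda=e^{i\theta}$. Then $\vec r\cdot\vec\theta=\mathrm{Re}(z/\lambda)$ and $\vec r\cdot\vec\theta^\perp=\mathrm{Im}(z/\lambda)$. Reversing a line gives

$$p(\theta,-s,\mu)=p(\theta+\pi,s,-\mu). \tag{2.1}$$

The origin can be chosen freely, because the ERT of $f(\cdot+\vec w)$ is

$$e^{-\mu\vec w\cdot\vec\theta^\perp}p(\theta,s+\vec w\cdot\vec\theta). \tag{2.2}$$

We use the following classical form of the Paley–Wiener theorem [10]. If $u\in L^1(R)$ is nonzero with compact support and $\sigma=\pm1$, then

$$\limsup_{t\to+\infty}\frac1t\log\Big|\int u(s)e^{\sigma ts}ds\Big|=\max_{s\in\operatorname{supp}u}\sigma s. \tag{2.3}$$

Let $p_n(s)$ be the $n$-th Fourier coefficient of $p$ in $\theta$, and put $P_n(\tau)=\int p_n(s)e^{\tau s}ds$. Proposition 1 recalls the known range relation [1, 11, 12] and support theorem for the ERT. We include the proof to cover complex $\mu$.

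**Proposition 1** (Range relation and support theorem). *Let $f$ be integrable with compact support. There are entire functions $E_n$, independent of $\mu$, such that for all complex $\mu$*

$$P_n(\tau)=(\tau+i\mu\operatorname{sign}n)^{|n|}E_n(\tau^2+\mu^2). \tag{2.4}$$

*If $p$ vanishes on all oriented lines missing a compact convex set $X$, possibly empty, then $f$ vanishes outside $X$.*

**Proof**. We have

$$\int p(\theta,s)e^{\tau s}ds=\int f(\vec r)\exp\Big[\frac{(\tau-i\mu)z}{2\lambda}+\frac{(\tau+i\mu)\bar z\lambda}{2}\Big]d\vec r .$$

Expanding the exponential and collecting the powers of $\lambda$ gives (2.4).

Let a closed disc of radius $R$ contain $X$, and take its center as the origin. Then $|P_n(\tau)|\le Ce^{R|\tau|}$, so $|E_n(v)|\le C_ne^{R\sqrt{|v|}}$. Hence $\tau^{|n|}E_n(\tau^2)$ has exponential type at most $R$. By (2.3), and (2.4) with $\mu=0$, the ordinary Radon transform of $f$ vanishes for $|s|>R$. Helgason's support theorem [13] then gives $f=0$ for $|\vec r|>R$. Finally, $X$ is the intersection of the discs containing it. □

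**Lemma 1** (From 180° to 360°). *The ERT of a null function vanishes on all oriented lines meeting $D$. In particular, by (2.1), the null functions for $\mu$ and $-\mu$ are the same.*

**Proof**. Take any point of $D$ as the origin, and let $D$ contain the disc $|\vec r|<2\delta$. It suffices to prove that $p(\theta,s)=0$ for $|s|\le\delta$ and all $\theta$. By (2.2), convolving $f$ with a mollifier of radius less than $\delta$ preserves the vanishing of $p$ on $S=[0,\pi]\times[-\delta,\delta]$. We may therefore assume that $f$ is smooth and supported in $|\vec r|\le R$, with $R\ge1$.

Define

$$v_j(\theta,s)=\int t^jf(s\vec\theta+t\vec\theta^\perp)e^{\mu t}dt\quad(j\ge0),\qquad v_{-1}=0.$$

On the function $f(s\vec\theta+t\vec\theta^\perp)$ we have $\partial_\theta=s\partial_t-t\partial_s$. Integration by parts gives

$$\partial_\theta v_j=-\partial_sv_{j+1}-s(jv_{j-1}+\mu v_j). \tag{2.5}$$

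Since $v_0=0$ on $S$, induction shows that on $S$ each $v_j$ is a polynomial in $s$ of degree at most $2j$. The same holds for its $\theta$-derivatives.

For a polynomial $Q$ of degree at most $N$, let $\|Q\|$ be its maximum modulus on the complex disc $|s|\le\delta$. Bernstein's inequalities give

$$\|Q'\|\le \frac N\delta\|Q\|,\qquad \|Q\|\le3^N\max_{[-\delta,\delta]}|Q|.$$

Put $C_1=9R$ and $C_2=2C_1/\delta+\delta+\delta|\mu|$. We claim that

$$\|\partial_\theta^kv_j(\theta,\cdot)\|\le C\,C_1^jC_2^k\frac{(j+k)!}{j!},\qquad\theta\in[0,\pi]. \tag{2.6}$$

For $k=0$ this follows from $|v_j|\le CR^j$ for real $s$. Assume (2.6) for one $k$ and all $j$, and apply $\partial_\theta^k$ to (2.5). The three terms on the right are bounded by $CC_1^jC_2^k(j+k+1)!/j!$ times $2C_1/\delta$, $\delta$ and $\delta|\mu|$, respectively. This proves (2.6).

Fix $s\in[-\delta,\delta]$ and consider

$$u(\theta)=p(\theta+\pi,-s,\mu)=p(\theta,s,-\mu)=\sum_{j\ge0}\frac{(-2\mu)^j}{j!}v_j(\theta,s).$$

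Since $(j+k)!\le2^{j+k}j!k!$, we obtain $|u^{(k)}|\le Ce^{4|\mu|C_1}(2C_2)^kk!$ on $[0,\pi]$. The function $u$ is smooth and vanishes on $[-\pi,0]$, so all its derivatives vanish at $0$. Taylor's formula, applied on successive intervals of length less than $1/(2C_2)$, gives $u=0$ on $[0,\pi]$. □

From now on the origin lies in $D$. For a null function, $p$ then vanishes in a band $|s|<\delta$. Write $p=p^++p^-$ for its parts on $s>0$ and $s<0$, and define $P_n^\pm$ accordingly.

Let $\mathcal H^+$ be the continuous functions on $|\lambda|=1$ whose Fourier coefficients of negative index vanish. These functions extend holomorphically to the unit disc. Define $\mathcal H^-$ in the same way with positive indices. The next lemma is the only step that directly uses $\mu\ne0$.

**Lemma 2** (One-sided moment conditions). *For a null function and every $k\ge0$,*

$$m_k^+(\lambda):=\int p^+(\theta,s)e^{i\mu s}(\lambda s)^kds\in\mathcal H^+,\qquad m_k^-(\lambda):=\int p^+(\theta,s)e^{-i\mu s}(s/\lambda)^kds\in\mathcal H^-. \tag{2.7}$$

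*Moreover, $P^+(\lambda,\tau)=\int p^+(\theta,s)e^{\tau s}ds$ extends holomorphically to all $\lambda\ne0$, and*

$$|P^+(\lambda,\tau)|\le Ce^{C|\tau|}\quad\text{for }\tfrac12\le|\lambda|\le2. \tag{2.8}$$

**Proof**. Let $n\ge1$. By (2.4), the function $(\tau+i\mu)^nP_{-n}(\tau)$ is even. Hence the distribution $(i\mu-\partial_s)^np_{-n}$ is even. It vanishes near $s=0$, so its parts on $s>0$ and $s<0$ are reflections of each other. Differentiation does not enlarge supports, and therefore

$$(\tau+i\mu)^nP^+_{-n}(\tau)=(i\mu-\tau)^nP^-_{-n}(-\tau). \tag{2.9}$$

Because $\mu\ne0$, the factor on the left does not vanish at $\tau=i\mu$. Thus $P^+_{-n}$ has a zero of order at least $n$ there. Its $k$-th derivative at $i\mu$ is the Fourier coefficient of $m_k^+$ of index $k-n$. These coefficients vanish for all $n>k$, which proves the first inclusion. The second follows in the same way from the evenness of $(\tau-i\mu)^nP_n(\tau)$.

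Let $f$ be supported in $|\vec r|\le R$. By the maximum principle, $|m_k^+|\le CR^k$ on $|\lambda|\le1$ and $|m_k^-|\le CR^k$ on $|\lambda|\ge1$. On these sets put $G^\pm(\lambda,v)=\sum_km_k^\pm(\lambda)v^k/k!$, and define

$$P^+(\lambda,\tau)=\begin{cases}G^+(\lambda,(\tau-i\mu)/\lambda)&0<|\lambda|\le1,\\ G^-(\lambda,(\tau+i\mu)\lambda)&|\lambda|\ge1.\end{cases} \tag{2.10}$$

On the unit circle both expressions equal the original integral. Morera's theorem gives holomorphy across the circle, and (2.8) follows from $|G^\pm|\le Ce^{R|v|}$. □

For a bounded set $X$, let $h_X(\theta)=\sup_{\vec r\in X}\vec r\cdot\vec\theta$ be its support function.

**Lemma 3** (Filling the FOV). *For a null function, $p^+(\theta,\cdot)$ is supported in $[h_D(\theta),h_K(\theta)]$. If $h_D>h_K$ at some angle, then $p^+=0$.*

**Proof**. Let $\vec w\in D$. By (2.2) and Lemma 2 with origin $\vec w$, the integral $\int_{\vec w\cdot\vec\theta}^\infty p(\theta,s)e^{\tau s}ds$ is real analytic in $\theta$. Subtracting it from $P^+$, we see that

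$$\int_0^{\vec w\cdot\vec\theta}p(\theta,s)e^{\tau s}ds$$

is real analytic in $\theta$. It vanishes when $|\vec w\cdot\vec\theta|<\delta$, and hence for all $\theta$ and $\tau$. Thus $p(\theta,s)=0$ between $0$ and $\vec w\cdot\vec\theta$, which gives the lower endpoint. The upper endpoint comes from the support of $f$.

If $h_D>h_K$ at some angle, this holds on an arc. Then $P^+$ vanishes on that arc, and so identically. □

## III. The disc criterion and an extremal null function

A closed disc $B$ is *admissible* if $D\subset B\subset K$. It is *strictly admissible* if $\overline D\subset\operatorname{int}B$ and $B\subset\operatorname{int}K$. Let $U$ be the union of the admissible discs.

Let $\mathcal L$ be the real vector space of functions $\ell(\theta)=\rho+\vec w\cdot\vec\theta$. For $\rho>0$, this is the support function of the disc with center $\vec w$ and radius $\rho$. The admissible discs correspond to the compact convex set

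$$\mathcal A=\{\ell\in\mathcal L:\ h_D\le\ell\le h_K\}, \tag{3.1}$$

and the strictly admissible ones correspond to strict inequalities at every angle. It follows that $U$ is compact and convex, possibly empty. Each $\ell$ has the holomorphic extension

$$\ell[\lambda]=\rho+\tfrac12(\bar w\lambda+w/\lambda).$$

We write $\langle\cdot\rangle$ for the mean over $\theta$ and set $\max\emptyset=-\infty$.

The argument below combines linear duality with estimates on analytic discs. This combination is borrowed from the theory of polynomial hulls with convex fibers [14, 15]. Analytic discs were applied to the range conditions of the ERT by Tumanov [16].

**Lemma 4** (Duality). *Assume $h_D\le h_K$. Let $\Lambda$ be a real linear functional on $\mathcal L$, and let $\gamma>\max_{\mathcal A}\Lambda$ be real. There is a real trigonometric polynomial $\kappa$ such that*

$$\langle\kappa\ell\rangle=\Lambda(\ell)\ \text{ for all }\ell\in\mathcal L,\qquad\langle\max(\kappa h_D,\kappa h_K)\rangle<\gamma. \tag{3.2}$$

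**Proof**. Every functional $\Lambda'$ on $\mathcal L$ is represented by some $\kappa$, in the sense of the first condition. Let $\nu(\Lambda')<+\infty$ be the infimum of $\langle\max(\kappa h_D,\kappa h_K)\rangle$ over its representatives. The function $\nu$ is subadditive and positively homogeneous.

If $\nu(\Lambda)=-\infty$, we are done. Otherwise $\nu$ is finite everywhere, because $\nu(\Lambda)\le\nu(\Lambda')+\nu(\Lambda-\Lambda')$. The Hahn–Banach theorem gives $\ell\in\mathcal L$ with $\Lambda(\ell)=\nu(\Lambda)$ and $\Lambda'(\ell)\le\nu(\Lambda')$ for all $\Lambda'$. Hence $\langle\kappa\ell\rangle\le\langle\max(\kappa h_D,\kappa h_K)\rangle$ for every $\kappa$. Nonnegative $\kappa$ give $\ell\le h_K$, and nonpositive $\kappa$ give $\ell\ge h_D$. Thus $\ell\in\mathcal A$ and $\nu(\Lambda)=\Lambda(\ell)<\gamma$. □

**Theorem 1** (Region of uniqueness). *Let $\mu\ne0$ and $I(\theta)=\{\ell(\theta):\ell\in\mathcal A\}$. For every null function $f$ and every $\theta$,*

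$$\operatorname{supp}p(\theta,\cdot)\subset I(\theta)\cup(-I(\theta+\pi)). \tag{3.3}$$

*In other words, the ERT of $f$ is carried by the tangent lines of the admissible discs. Moreover, $f=0$ outside $U$.*

**Proof**. We first show that $\operatorname{supp}p^+(\theta,\cdot)\subset I(\theta)$. By Lemma 3 we may assume $h_D\le h_K$. Fix $\sigma=\pm1$ and put $M_\sigma(\omega)=\max_{\ell\in\mathcal A}\sigma\,\mathrm{Re}\,\ell[\omega]$. We claim that

$$\limsup_{t\to+\infty}\frac1t\log|P^+(\omega,\sigma t)|\le M_\sigma(\omega)\quad\text{for all }\omega\ne0. \tag{3.4}$$

*The case $0<|\omega|<1$.* Take $\gamma>M_\sigma(\omega)$, and let $\kappa$ be given by Lemma 4 for $\Lambda(\ell)=\sigma\,\mathrm{Re}\,\ell[\omega]$. Let $\Pi=(1-|\omega|^2)/|\lambda-\omega|^2$ be the Poisson kernel. Its reciprocal

$$\frac1\Pi=\frac{(\lambda-\omega)(\lambda^{-1}-\bar\omega)}{1-|\omega|^2}$$

belongs to $\mathcal L$, and its extension vanishes at $\omega$. By (3.2), the real trigonometric polynomial $\kappa/\Pi$ has mean zero. Therefore $\kappa/\Pi=\mathrm{Re}\,T$ on the circle, for a polynomial $T(\lambda)$ with $T(0)=0$.

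For $\ell\in\mathcal L$ the product $T(\lambda)\ell[\lambda]$ is a polynomial, so Poisson's formula gives

$$\mathrm{Re}(T(\omega)\ell[\omega])=\langle\kappa\ell\rangle=\sigma\,\mathrm{Re}\,\ell[\omega].$$

Since $|\omega|\ne1$, the numbers $\ell[\omega]$ fill the complex plane. Hence $T(\omega)=\sigma$.

For $t>0$ define

$$W_t(\lambda)=G^+\Big(\lambda,\ \frac{tT(\lambda)}\lambda-\frac{i\mu}\omega\Big)=P^+\Big(\lambda,\ tT(\lambda)+i\mu\Big(1-\frac\lambda\omega\Big)\Big). \tag{3.5}$$

The first expression shows that $W_t$ is holomorphic in the whole unit disc, including $\lambda=0$, and continuous on its closure. The second shows that $W_t(\omega)=P^+(\omega,\sigma t)$. On the circle, Lemma 3 gives

$$|W_t|\le C_\omega\exp\big[t\max(h_D\,\mathrm{Re}\,T,\ h_K\,\mathrm{Re}\,T)\big],$$

with $C_\omega$ independent of $t$. By subharmonicity and (3.2),

$$\log|P^+(\omega,\sigma t)|\le\langle\Pi\log|W_t|\rangle\le\log C_\omega+t\langle\max(\kappa h_D,\kappa h_K)\rangle\le\log C_\omega+t\gamma.$$

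This proves (3.4) inside the circle.

*The case $|\omega|>1$.* The function $p^+(-\theta,s)$ satisfies the first inclusion in (2.7) with $-\mu$ in place of $\mu$. The change $\theta\to-\theta$ replaces $P^+(\lambda,\tau)$ by $P^+(1/\lambda,\tau)$ and $\ell[\lambda]$ by $\ell[1/\lambda]$. The preceding argument at the point $1/\omega$ gives (3.4).

*The case $|\omega|=1$.* By (2.8), the subharmonic functions $t^{-1}\log|P^+(\cdot,\sigma t)|$, $t\ge1$, are uniformly bounded above near $\omega$. Apply the sub-mean inequality on a small disc about $\omega$, followed by Fatou's lemma. Since the unit circle has zero area, the left side of (3.4) is at most the mean of $M_\sigma$ over that disc. The function $M_\sigma$ is continuous or identically $-\infty$, so shrinking the disc proves (3.4).

Now compare (3.4) at $\omega=e^{i\theta}$ with (2.3). If $\mathcal A$ is empty, then $p^+(\theta,\cdot)=0$. Otherwise its support lies in $[\min I(\theta),\max I(\theta)]$, which equals $I(\theta)$ by convexity.

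By Lemma 1 the same conclusion holds for $-\mu$, and (2.1) gives (3.3). Every line missing $U$ fails to be tangent to an admissible disc. Proposition 1 therefore shows that $f=0$ outside $U$. □

The next theorem shows that $U$ cannot be reduced when a strictly admissible disc exists. It also settles the remaining cases, including those where $D$ touches the boundary of $K$.

**Theorem 2** (Disc criterion and sharpness). *Let $\mu\ne0$.*

*1. If no disc is strictly admissible, the only null function is zero.*

*2. If some disc is strictly admissible, there is a null function in $C^\infty(R^2)$ whose support is exactly $U$. It can be chosen real when $\mu$ is real.*

**Proof**. *Part 1.* By Theorem 1 we may assume $\mathcal A\ne\emptyset$. Take $\ell_0$ in the relative interior of $\mathcal A$. If $\ell_0>h_D$ everywhere, then $\ell_0-\varepsilon$ would give a strictly admissible disc for small $\varepsilon>0$. So $\ell_0=h_D$ at some angle. Lemma 1 allows us to rotate the coordinates so that this angle is $0$.

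The linear function $\ell\mapsto\ell(0)$ attains its minimum on $\mathcal A$ at a relative interior point, so it is constant on $\mathcal A$. Choose $z_0\in\overline D$ with $\mathrm{Re}\,z_0=h_D(0)$. For every $\ell\in\mathcal A$, the function $\ell(\theta)-\mathrm{Re}(z_0/\lambda)$ is a nonnegative element of $\mathcal L$ vanishing at $\theta=0$. It therefore equals $\rho(1-\cos\theta)$, where $\rho$ is the radius of the disc. By Theorem 1, the variable

$$\varrho=\frac{s-\mathrm{Re}(z_0/\lambda)}{1-\cos\theta},\qquad\lambda\ne1, \tag{3.6}$$

is uniformly bounded on the supports of the functions $p^+(\theta,\cdot)$. Also, $p^+(0,\cdot)$ is an integrable function supported at one point, so it is zero. By continuity, $\|p^+(\theta,\cdot)\|_{L^1}\to0$ as $\theta\to0$.

It follows that $u_k=\int p^+e^{i\mu s}\varrho^kds$ extends continuously to the circle, with value zero at $\lambda=1$. Since

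$$(\lambda-1)^2\varrho=z_0+\bar z_0\lambda^2-2\lambda s,$$

Lemma 2 gives $(\lambda-1)^{2k}u_k\in\mathcal H^+$. If $u$ is continuous and $(\lambda-1)u\in\mathcal H^+$, then the negative Fourier coefficients of $u$ are all equal, and hence zero. Repeating this observation gives $u_k\in\mathcal H^+$. The same argument applies to the second inclusion in (2.7). Since $\varrho$ is bounded, power series expansion gives

$$\int p^+e^{i\mu s}Q(\lambda,\varrho)\,ds\in\mathcal H^+,\qquad\int p^+e^{-i\mu s}Q(1/\lambda,\varrho)\,ds\in\mathcal H^- \tag{3.7}$$

for every entire function $Q$ of two variables.

Put $w=z_0-\varrho$. Then $\bar w=\bar z_0-\varrho$ and $s=\varrho+\mathrm{Re}(w/\lambda)$, so

$$e^{-\mu\,\mathrm{Im}(w/\lambda)}=e^{i\mu s}e^{-i\mu(\varrho+\bar w\lambda)}=e^{-i\mu s}e^{i\mu(\varrho+w/\lambda)}.$$

By (3.7), each moment $\int p^+e^{-\mu\,\mathrm{Im}(w/\lambda)}\varrho^kds$ belongs to both $\mathcal H^+$ and $\mathcal H^-$. It is therefore constant, and the limit $\theta\to0$ shows that the constant is zero. For fixed $\lambda\ne1$, the variable $\varrho$ is a nonconstant affine function of $s$. The Weierstrass theorem now gives $p^+=0$. Applying this also to $-\mu$, we get $p=0$, and Proposition 1 gives $f=0$.

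*Part 2.* We start from radial functions. For $\mu=0$ they give the classical examples of [9], and the cosine factor is familiar from Cormack-type inversion of the ERT [17]. Define

$$g_\rho(\vec r)=\frac{\cos\big(\mu\sqrt{\rho^2-|\vec r|^2}\big)}{\sqrt{\rho^2-|\vec r|^2}}\quad\text{for }|\vec r|<\rho,\qquad g_\rho=0\quad\text{otherwise}. \tag{3.8}$$

For $|s|<\rho$, put $L=\sqrt{\rho^2-s^2}$ and substitute $t=L\cos\alpha$. The ERT of $g_\rho$ becomes

$$\int_0^\pi e^{\mu L\cos\alpha}\cos(\mu L\sin\alpha)\,d\alpha=\frac12\int_{-\pi}^\pi\exp(\mu Le^{i\alpha})\,d\alpha=\pi.$$

Let $B$ be strictly admissible with center $\vec w$, and let $\vec r_0\in\operatorname{int}B$. Choose a short interval $[\rho_1,\rho_2]$ about the radius of $B$, such that $\rho_1>|\vec r_0-\vec w|$ and all concentric discs with these radii are admissible. For a real $\psi\in C_c^\infty(\rho_1,\rho_2)$ with $\int\psi=0$, put

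$$f_\psi(\vec r)=\int\psi(\rho)g_\rho(\vec r-\vec w)\,d\rho=\int_0^\infty\frac{\psi\big(\sqrt{|\vec r-\vec w|^2+v^2}\big)}{\sqrt{|\vec r-\vec w|^2+v^2}}\cos(\mu v)\,dv. \tag{3.9}$$

The second expression shows that $f_\psi$ is smooth and supported in $|\vec r-\vec w|\le\rho_2$. Its ERT is

$$\pi e^{\mu\vec w\cdot\vec\theta^\perp}\int_{|s-\vec w\cdot\vec\theta|}^\infty\psi(\rho)\,d\rho,$$

which vanishes for $|s-\vec w\cdot\vec\theta|\le\rho_1$. Thus $f_\psi$ is a null function.

The function $\rho\mapsto g_\rho(\vec r_0-\vec w)$ is real analytic for $\rho>|\vec r_0-\vec w|$ and unbounded at the left endpoint. It is therefore not constant on $(\rho_1,\rho_2)$, and we can choose $\psi$ with $f_\psi(\vec r_0)\ne0$.

A proper convex combination of an admissible disc and a strictly admissible disc is strictly admissible. Hence the strictly admissible discs are dense in $\mathcal A$, and their interiors contain a sequence $\{\vec r_j\}$ which is dense in $U$. Consider the Fréchet space of smooth null functions, taken real if $\mu$ is real. By the construction above, each condition $f(\vec r_j)=0$ defines a proper closed subspace. Baire's theorem gives a null function which is nonzero at every $\vec r_j$. Its support contains $U$, and by Theorem 1 it equals $U$. □

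## IV. Out-of-field-of-view examples

**Elliptical object**. As in [7], let $K$ be the ellipse $(x/a)^2+(y/b)^2\le1$ with $0<a<b$. Put $q=\sqrt{b^2-a^2}$.

**Corollary 1** (Concentric circular FOV). *Let $\mu\ne0$, and let $p(\theta,s)$ be known for $|s|<c$ and $\theta\in[0,\pi]$. Every $f\in L^1(K)$ is determined if and only if $c\ge a$. For $c<a$ there are two cases:*

*1. If $b(b+c)\le2a^2$, some smooth null function has support $K$.*

*2. If $b(b+c)>2a^2$, then $f$ is determined on the two ends $|y|>Y$, where*

$$Y=c+\frac{2q}{b^2}\Big(a\sqrt{b^2-c^2}-cq\Big)<b. \tag{4.1}$$

*The number $Y$ cannot be lowered, even for smooth functions and 360° data.*

**Proof**. A strictly admissible disc exists exactly when $c<a$, so the first assertion follows from Theorem 2. For $c<a$ it remains to examine $U$.

The squared distance from $(0,\eta)$ to a boundary point of $K$ at height $y$ is

$$a^2\Big(1-\frac{\eta^2}{q^2}\Big)+\frac{q^2}{b^2}\Big(y-\frac{b^2\eta}{q^2}\Big)^2.$$

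Let $d(\eta)$ be the distance from $(0,\eta)$ to $\partial K$. For $|\eta|\le q^2/b$ we obtain $d(\eta)=a\sqrt{1-\eta^2/q^2}$, and the disc with this center and radius touches $\partial K$ exactly at height $b^2\eta/q^2$. It is admissible if and only if $|\eta|+c\le d(\eta)$.

In case 1 this inequality holds for all $|\eta|\le q^2/b$. The convex set $U$ then contains $\partial K$, so $U=K$.

In case 2 the equation $\eta+c=d(\eta)$ has the root

$$\eta_*=\frac q{b^2}\Big(a\sqrt{b^2-c^2}-cq\Big)\in(0,q^2/b).$$

By symmetry and the convexity of $\mathcal A$, the greatest height in $U$ is attained by a disc centered on the $y$-axis. Its center satisfies $|\eta|\le\eta_*$. Since $d$ is 1-Lipschitz, $\eta+d(\eta)$ is nondecreasing. The greatest height is therefore $\eta_*+d(\eta_*)=2\eta_*+c=Y$. This disc does not touch $(0,b)$, so $Y<b$. Theorems 1 and 2 complete the proof. □

For example, $a=1$, $b=2$ and $c=1/2$ give $Y\approx1.43$. The activity is determined for $|y|>Y$, while a null function has the whole FOV in its support.

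**Corollary 2** (Attenuation restores uniqueness). *Suppose $\overline D\subset\operatorname{int}K$ and $D$ has diameter at least $2a$. For every $\mu\ne0$ the only null function is zero. For $\mu=0$ there is a smooth null function with support $K$.*

**Proof**. A closed disc in the interior of $K$ has diameter less than $2a$, so part 1 of Theorem 2 applies.

For $\mu=0$, vanishing of line integrals is invariant under affine maps. Map $K$ onto the unit disc. All concentric discs of radius slightly less than $1$ are then strictly admissible. The construction in part 2 of Theorem 2 is valid for $\mu=0$ and gives the required function. □

**Remark 1**. Corollary 2 applies to two arbitrarily small discs centered at $(0,\pm a)$. This example also shows that the angular range in Theorems 1 and 2 cannot be shortened. Restrict $\theta$ to $[\varepsilon,\pi-\varepsilon]$ and make the two discs small enough. Then no measured line meets a small neighborhood of $(0,b)$, and any activity there is invisible.

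**Known subregion**. We return to general $K$ and $D$. The following result gives all locations at which an arbitrarily small known subregion restores uniqueness.

**Corollary 3** (Location of prior knowledge). *Let $\mu\ne0$, assume a strictly admissible disc exists, and let $J$ be the intersection of the admissible discs.*

*1. A null function vanishing near a point of $J$ is zero.*

*2. For each point outside $J$, some nonzero smooth null function vanishes near that point.*

**Proof**. The set $J$ is convex and contains $D$. In case 1, $f$ therefore vanishes on an open disc $V\subset J$. No line meeting $V$ is tangent to an admissible disc, so $p$ vanishes on these lines by (3.3). After mollifying and shrinking $V$, we may assume that $f$ is smooth and retains both properties.

For $\vec r\in V$ put $H(\vec r,\theta)=\int f(\vec r+t\vec\theta^\perp)e^{\mu t}\,dt/t$. Then

$$\partial_\theta H=-\vec\theta\cdot\nabla_{\vec r}\big[e^{-\mu\vec r\cdot\vec\theta^\perp}p(\theta,\vec r\cdot\vec\theta)\big]=0.$$

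Hence, as in the backprojection formula of [3],

$$0=H(\vec r,\theta)-H(\vec r,\theta+\pi)=2\int f(\vec r+t\vec\theta^\perp)\frac{\cosh(\mu t)}t\,dt.$$

By [7, Corollary 1], valid for complex $\mu$, an integrable function of compact support is zero if it vanishes on an interval together with its cosh-weighted Hilbert transform. Thus $f$ vanishes on every line meeting $V$, and these lines cover the plane.

In case 2 the point lies outside an admissible disc, and by density outside a strictly admissible one. Use (3.9) for that disc, with $\rho_2$ close to its radius. □

**Remark 2**. The known subregion may lie outside the FOV, and even outside its convex hull. In the ellipse above, let $D$ consist of two very small discs centered at $(0,\pm a/2)$. Every admissible disc contains these two points and has radius at most $a$. So $J$ contains the lens bounded by the two shorter arcs of radius $a$ joining them, while the convex hull of $D$ is arbitrarily thin.

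## V. Discussion and Conclusion

Theorems 1 and 2 determine how far the ERT uniqueness results of [7] can be extended under a convex support constraint. Global uniqueness holds exactly when no disc fits strictly between the FOV and the boundary of the body. Otherwise uniqueness holds outside $U$, and the null function of Theorem 2 excludes any improvement. By Lemma 1, extending the scan from 180° to 360° does not change this region. Corollary 3 gives the corresponding limit for a small known subregion.

The region does not depend on the value of $\mu\ne0$, but it can change abruptly at $\mu=0$. Equation (2.9) shows why. For $\mu\ne0$ its two polynomial factors have different zeros, which forces moment conditions on each half of the data. For $\mu=0$ the factors cancel and these conditions disappear, leaving room for the ellipses of [8].

Our results concern exact data. We have proved no stability estimate and given no reconstruction algorithm. Corollary 2 shows that a stability estimate in that geometry cannot be uniform as $\mu\to0$. Its dependence on $\mu$, and the case of nonconvex support constraints, remain to be studied.
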